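# Zero-Free Probability Flows: Near-Optimal Holomorphic Width for Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interpolant schedule can be judged by how far its probability-flow trajectories extend into complex time. For Gaussian targets this *holomorphic width* does not depend on the dimension $d$. For strongly log-concave targets the known bound loses a factor $\sqrt d$, and it was open whether the loss is intrinsic. We show that it is intrinsic for worst-case initializations and disappears for typical ones. Our main theorem states that the noisy density of any log-concave measure has no zeros along a typical complexified trajectory, up to relative imaginary time $1/\mathrm{polylog}(d)$. It follows that the elliptic schedule is optimal for log-concave targets up to polylogarithmic factors. We also prove that every schedule loses a factor $\sqrt{\log d}$ on typical initializations, and we determine the worst-case width over large balls up to constants. Finally, we give an oblivious score-span algorithm that computes the flow to a smoothed target at nearly the geometric rate that is optimal for Gaussians.

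## 1 Introduction

Flow-based generative models produce a sample by integrating a probability-flow ODE (PF-ODE) from a Gaussian seed. Becker, Kargin, Hassibi, Ozdaglar and Parrilo [1] proposed choosing the interpolant schedule so that trajectories are holomorphic on the widest possible strip around the real time axis. For Gaussians with condition number $\kappa$, their *elliptic schedule* attains a width of order $1/\log\kappa$, and their sampler, Zoloflow, converges geometrically at the corresponding rate. For strongly log-concave targets their strip is narrower by a factor of at least $\sqrt d$. They ask whether this factor is necessary.

The obstacle is the set of complex zeros of the noisy density, where the score has poles. Log-concavity keeps these zeros about one noise standard deviation away from $\mathbb R^d$. A typical trajectory moves at speed of order $\sqrt d$, so it leaves this safe region after imaginary time $1/\sqrt d$. Further out, the density is an oscillatory integral with exponential cancellation. This leads to the following question:

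*Does log-concavity alone keep a complexified trajectory away from the zeros of the density, even far from real space?*

### 1.1 Contributions

**1. Zero-Free Trajectories.** The answer is yes for all but a $\delta$ fraction of seeds, up to relative imaginary time $c\log^{-7}(2d/\delta)$ (Theorem 3.1). No smoothness, symmetry or product structure is assumed. The theorem also covers non-log-concave targets with a one-sided Lipschitz score.

**2. Near-Optimality of Elliptic Schedules.** For typical seeds, we replace the factor $\sqrt d$ in the width bound of [1] by a polylogarithm (Theorem 4.1).

**3. Limits for Every Schedule.** No schedule has width above $C/(B\log\widetilde\kappa)$ on all seeds of norm at most $B$, where $\widetilde\kappa$ is the condition number after smoothing. On typical seeds the limit is $C/(\sqrt{\log d}\,\log\widetilde\kappa)$ (Theorem 4.2).

**4. A Zolotarev-Type Rate Beyond Gaussians.** On one set of seeds of probability $1-\delta$, the flow can be computed to any accuracy $\varepsilon$ with a number of queries nearly linear in $\log(1/\varepsilon)$ and polylogarithmic in $d$ (Theorem 5.1).

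Scores are exact throughout. The proofs are in the Appendix.

### 1.2 Related Work

**Analyticity of diffusion flows.** The closest result is [1, Theorem 5.1], which is uniform over a ball of seeds. The preprints [2, 3] study local analyticity of the score for arbitrary targets. Gatmiry, Chen and Salim [4] use low-degree approximation in real time together with the collocation method of [5].

**Complexity of diffusion and log-concave sampling.** Liu [6] and Becker et al. [1] treat Gaussians by rational approximation. High-accuracy samplers with $\sqrt d$ dependence appear in [1, 7, 8]. With gradient queries alone, well-conditioned targets can be sampled in $d^{o(1)}$ queries [9, 10], but not in polylogarithmically many [11]. Appendix B uses two ideas that we credit to [9]: controlling every matrix flattening of a cumulant, and writing time derivatives along the flow as iterated divergences. Such real-time estimates do not imply holomorphy, as Section 3 explains.

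**Complex zeros and contour deformation.** The noisy density is a partition function, so Theorem 3.1 is a zero-free theorem in the sense of Yang and Lee [12]. Lawrence and Yamauchi [13] proposed analytically continued flows as integration contours without a sign problem. We construct an approximate contour of this kind and prove that it is stable. The proof uses the Lagrangian form of the heat equation [14] and a weighted energy estimate in the style of Aronson [15].

## 2 Preliminaries

### 2.1 Stochastic Interpolants

We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive universal constants. A probability density $\pi\propto e^{-V}$ is *$\lambda$-log-concave* if $V-\frac\lambda2|\cdot|^2$ is convex. Here $V$ may take the value $+\infty$, and $\lambda$ may be negative. Let $\mathsf P_\infty$ be the class of centered $1$-log-concave densities, and let $\mathsf P_\kappa$ be the subclass with $V\in C^2$ and $\nabla^2V\preceq\kappa I$.

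Let $Y\sim\pi$ and $Z\sim\mathcal N(0,I_d)$ be independent. The density of $Z+vY$ and the denoiser are

$$p_v(x)=(2\pi)^{-d/2}\,\mathbb E\,e^{-(x-vY)^\top(x-vY)/2},\qquad m_v(x)=\mathbb E[Y\mid Z+vY=x].$$

Both $p_v$ and $p_vm_v$ extend holomorphically to $x\in\mathbb C^d$ and $\lambda+\operatorname{Re}v^2>0$. They satisfy

$$\nabla\log p_v=v\,m_v-x,\qquad v\,\partial_vp_v=-\nabla\cdot(\nabla p_v+x\,p_v).\tag{1}$$

The PF-ODE, which transports the densities $p_v$ in real time, is

$$\dot\xi_v=m_v(\xi_v).\tag{2}$$

The posterior of $Y$ is $(\lambda+v^2)$-log-concave. By the Brascamp–Lieb inequality, $m_v$ is therefore $|v|/(\lambda+v^2)$-Lipschitz. For $\pi\in\mathsf P_\infty$ and seed $\xi_0=z$, it follows that $z\mapsto\xi_v$ is $\sqrt{1+v^2}$-Lipschitz and $z\mapsto\dot\xi_v$ is $1$-Lipschitz. Both maps have Gaussian mean zero, so

$$|\xi_v|\le\sqrt{1+v^2}\,(|z|+\sqrt d),\qquad|\dot\xi_v|\le|z|+\sqrt d.\tag{3}$$

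### 2.2 Problem Setup

Analyticity can fail at zero noise [1]. We therefore fix $\sigma\in(0,1)$ and target the law $\widetilde\pi$ of $\sigma Z+\sqrt{1-\sigma^2}\,Y$. For $\pi\in\mathsf P_\kappa$, its condition number is at most $\widetilde\kappa=\kappa/(1+\sigma^2(\kappa-1))$.

A variance-preserving schedule is a strictly increasing function $\beta$ on $[0,1]$ with $\beta_0=0$ and $\beta_1=1$. Its trajectory is

$$\widetilde X_t=\sqrt{1-u^2}\;\xi_{u/\sqrt{1-u^2}},\qquad u=u(t)=\sqrt{1-\sigma^2}\,\beta_t.$$

The elliptic schedule is $\beta_t=\operatorname{sn}(Kt\mid1-\sigma^2)$, where $K=K(1-\sigma^2)\asymp\log(4/\sigma)$ is the complete elliptic integral.

**Definition 2.1 (Worst-case and typical width).** Let $S_\omega=\{t\in\mathbb C:|\operatorname{Im}t|<\omega\}$. The *worst-case width* $\omega_\star$ is the supremum of those $\omega$ for which some schedule makes $\widetilde X_t$ extend holomorphically to $S_\omega$ for every $\pi\in\mathsf P_\kappa$ and every $|z|\le B$. The *typical width* $\omega_{\rm typ}$ is defined in the same way, except that for each $\pi$ the extension is required only on a set of seeds of Gaussian probability at least $1-\delta$.

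Theorem 5.1 of [1] states that

$$\omega_\star\ge\frac{1}{K\bigl(1+30(\sqrt d+\sqrt{B^2+d\log\kappa})\bigr)}.\tag{4}$$

## 3 Zero-Free Trajectories

**Theorem 3.1 (Zero-free trajectories).** *Let $\pi$ be $\lambda$-log-concave. Let $v_*\in\mathbb R$ and $\ell>0$ satisfy $\ell^2=\lambda+v_*^2\ge v_*^2/2$. Let $\delta\in(0,\frac12]$ and $N=\log(2d/\delta)$. There is a set $\mathcal G\subset\mathbb R^d$ of $p_{v_*}$-probability at least $1-\delta$ with the following property.*

*If $x\in\mathcal G$ and $|x'-x|\le e^{-CN}$, then the solution of (2) with $\xi_{v_*}=x'$ is holomorphic on the disc*

$$|v-v_*|<c\,\ell\,N^{-7}.$$

*On this disc,*

$$p_v(\xi_v)\ne0\qquad\text{and}\qquad|\xi_v-x|\le1+\ell\,S(x),$$

*where $S(x)$ is the largest speed, over real $|v-v_*|\le\ell/4$, of the trajectory through $x$.*

With $\lambda=0$, the theorem applies to every log-concave density at every positive noise level. Negative $\lambda$ gives the following extension.

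**Corollary 3.2 (Beyond log-concavity).** *Let $\pi$ be any probability measure, and let $\pi_t=\pi*\mathcal N(0,tI)$. Suppose that $\nabla^2\log\pi_t\preceq(L/t)I$ for some $t,L>0$. With probability at least $1-\delta$, the variance-exploding trajectory is a holomorphic function of the noise variance within distance $ct/(LN^7)$ of $t+t/(2L)$.*

To see this, apply Theorem 3.1 to $\pi_t$ with $\lambda=-L/t$ and $v_*^2=2L/t$. The trajectory at noise variance $t+v^{-2}$ is $\xi_v/v$.

**Why moment bounds are not enough.** We first bound the $n$-th derivative of the velocity in $L^2$ by $d(Cn^5)^n$. The resulting bound on the Taylor series diverges. Sharper moment bounds cannot repair this. A convergent bound, uniform over targets, would give a fixed strip for almost every seed, which the proof of Theorem 4.2 rules out even for $d=1$.

**Idea of the proof.** We interpolate the real flow in time. At complex times the interpolant defines a $d$-dimensional contour in $\mathbb C^d$. Because it is built linearly from real flow maps, its Jacobian is close to the identity everywhere, including at bad seeds. Equation (1), restricted to this contour, is then uniformly parabolic, with a drift that measures the interpolation error.

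As a quadratic form, this drift is controlled by a function that is small in $L^2$ and Lipschitz with no power of $d$. A weighted energy estimate prevents the bad seeds from affecting the good ones. It shows that the complex density on the contour is close to the original positive density, and hence is nonzero.

## 4 Holomorphic Width under the Elliptic Schedule

**Theorem 4.1 (Typical width of the elliptic schedule).** *Let $\pi\in\mathsf P_\infty$, $\delta\in(0,\frac12]$ and $N=\log(2dK/\delta)$. Under the elliptic schedule, with probability at least $1-\delta$ over the seed, $\widetilde X_t$ extends holomorphically to $S_\omega$, where*

$$\omega=\frac{c}{KN^7},\qquad\sup_{t\in S_\omega}|\widetilde X_t|\le C(|z|+\sqrt d).$$

**Theorem 4.2 (Limits for every schedule).** *Suppose that $\widetilde\kappa\ge16$. Then*

$$\omega_\star\le\frac{C}{B\log\widetilde\kappa}\quad(B\ge2),\qquad\qquad\omega_{\rm typ}\le\frac{C}{\sqrt{\log d}\,\log\widetilde\kappa}\quad(d\ge C,\ \delta\le\tfrac12).$$

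For example, let $\sigma^2=1/\kappa$ with $\kappa\ge64$, let $B\ge\sqrt{d\log\kappa}$, and let $d\ge C$. Together with (4), the two theorems give

$$\omega_\star\asymp\frac1{B\log\kappa},\qquad\frac{c}{N^7\log\kappa}\le\omega_{\rm typ}\le\frac{C}{\sqrt{\log d}\,\log\kappa}.$$

The elliptic schedule attains both lower bounds. The factor $\sqrt d$ is thus the price of covering every seed in a ball.

## 5 Score-Oracle Complexity

The class $\mathcal A_r$ of *oblivious score-span algorithms* [1] consists of methods that query the score at $r$ predetermined times. Each query point, and the output $x_r$, is a predetermined linear combination of the seed and the earlier replies.

**Theorem 5.1 (Nearly geometric convergence).** *Let $\varepsilon,\delta\in(0,\frac12]$, let $N=\log(2dK/\delta)$, and let $n=\log(2d/(\delta\sigma\varepsilon))$. There is an algorithm in $\mathcal A_r$ with*

$$r\le C\,K\,N^7\,n\log n$$

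*such that, for every $\pi\in\mathsf P_\infty$, we have $|x_r-\widetilde X_1|\le\varepsilon$ with probability at least $1-\delta$. The set of good seeds does not depend on $\varepsilon$.*

This nearly matches the Gaussian lower bound. On $\mathcal N(0,I/\lambda)$, an algorithm in $\mathcal A_r$ multiplies $z$ by a rational function of type $(r,r)$ in $\lambda$ [1, Lemma 4.1], and hence also in the smoothed precision. By the Zolotarev bound in [1], some Gaussian in $\mathsf P_\kappa$ then has error at least

$$\tfrac14\,\widetilde\kappa^{-1/2}\,e^{-\pi^2(2r+1)/\log\widetilde\kappa}\,|z|.$$

For $\sigma^2=1/\kappa$ and $\varepsilon\to0$, this forces $r\gtrsim\log\kappa\,\log(1/\varepsilon)$. Theorem 5.1 is within a factor $O(N^7\log\log(1/\varepsilon))$ of this bound.

**Corollary 5.2.** *Every $\pi\in\mathsf P_\infty$ can be sampled with $W_2$ error $\varepsilon\le\frac12$ using $O(\log^{10}(2d/\varepsilon))$ score evaluations.*

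## 6 Discussion

Up to logarithms, both the strip and the convergence rate found for Gaussians in [1] hold for typical trajectories of all strongly log-concave targets. Two gaps remain. First, the exponent of $\log d$ in the typical width lies between $1/2$ and $7$, and we do not determine it. Second, Theorem 5.1 uses finite differences at very close nodes. It is a statement about exact queries and makes no claim of stability under score error.

# Appendix

## A Organization

Appendix B bounds derivatives in real time, and Appendix C proves Theorem 3.1. Appendices D and E prove the results of Sections 4 and 5.

Theorem 3.1 is invariant under $(Y,v)\mapsto(aY,v/a)$ for real $a\ne0$. In Appendices B and C we therefore assume $\ell=2$ and $0\le v_*\le2\sqrt2$. For real $|v-v_*|\le\frac12$, we then have $|v|<4$ and $\lambda+v^2\ge1$. In particular, every posterior is $1$-log-concave.

## B Derivatives along the Real Flow

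### B.1 Tensor norms and cumulants

A *flattening* of a tensor $T$ of order $k\ge2$ is the matrix obtained by splitting its indices into two nonempty groups. Let $\|T\|$ be the largest operator norm of a flattening, and let $|T|$ be the Euclidean norm of the entries. A dot denotes contraction of one pair of indices. For tensors $S,T$ of order at least two and a vector $a$,

$$\|T\|\le|T|\le\sqrt d\,\|T\|,\qquad|T\cdot a|\le\|T\|\,|a|,\qquad\|S\cdot T\|\le\|S\|\,\|T\|.\tag{5}$$

For the last inequality, fix a flattening of $S\cdot T$. After transposing if necessary, $S$ has a free row index and $T$ has a free column index. The flattening then factors as $(S'\otimes I)(I\otimes T')$, where $S'$ and $T'$ are flattenings of $S$ and $T$.

For a standard Gaussian vector $g$, a tensor $T$ of order $k\ge3$, and $q\ge2$,

$$(\mathbb E\|T\cdot g\|^q)^{1/q}\le C\sqrt{q+k\log2d}\;\|T\|.\tag{6}$$

Indeed, each flattening of $T\cdot g$ has the form $\sum_ig_iA_i$, where $\sum A_iA_i^*$ and $\sum A_i^*A_i$ have norm at most $\|T\|^2$. By the matrix Gaussian series bound [16], its norm exceeds $t\|T\|$ with probability at most $2d^ke^{-t^2/2}$. A union bound over at most $2^k$ flattenings gives (6).

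**Lemma B.1.** *For $k\ge2$, the $k$-th cumulant tensor of a $1$-log-concave law satisfies $\|\chi_k\|\le2^kk!$.*

*Proof.* Let $\Lambda$ be the cumulant generating function, and expand

$$e_a(y)=e^{a\cdot y-\Lambda(a)}=\sum_j\langle H_j(y),a^{\otimes j}\rangle/j!$$

with symmetric tensors $H_j$. For symmetric $T$ and $j\ge1$, the function $\langle T,H_j\rangle$ has mean zero and partial derivatives $j\langle T_{i\cdots},H_{j-1}\rangle$. The Poincaré inequality holds with constant one. By induction, $\langle T,H_j\rangle$ has $L^2$ norm at most $j!\,|T|$. Hence the matrix $\mathbb E[H_i\otimes H_j]$ has operator norm at most $i!\,j!$.

Fix a split $(I,J)$ of the indices. Differentiate the identity

$$\Lambda(a+b)-\Lambda(a)-\Lambda(b)=\log\mathbb E[e_ae_b]$$

at zero, in $a$ along $I$ and in $b$ along $J$. This gives

$$\chi_k=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\bigotimes_{A\in\mathcal P}\mathbb E[H_{|A\cap I|}\otimes H_{|A\cap J|}],$$

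where the sum is over partitions whose blocks all meet both $I$ and $J$. The sum of $\prod_A|A|!$ over all partitions with $l$ blocks is $\frac{k!}{l!}\binom{k-1}{l-1}$. The flattening therefore has norm at most $k!\sum_l\binom{k-1}{l-1}\le2^kk!$. ∎

### B.2 A divergence inequality

Let $\nabla^*a=-\nabla\cdot a-a\cdot\nabla\log p_v$ be the adjoint of $\nabla$ in $L^2(p_v)$. On tensors it acts on one specified index. By (5),

$$|\nabla^*T|\le|\nabla\log p_v|\,\|T\|+d\,\|\nabla T\|.\tag{7}$$

Since $\nabla\log p_v(Z+vY)=-\mathbb E[Z\mid Z+vY]$, the moments of $|\nabla\log p_v|$ are at most those of $|Z|$. Write $\|T\|_q$ for the $L^q(p_v)$ norm of $\|T\|$.

**Lemma B.2.** *Let $T$ be a smooth tensor field of order $k\ge3$ whose derivatives grow at most polynomially. If $2\le q\le Q$ and $1/q=1/q'+1/Q$, then*

$$\|\nabla^*T\|_q\le C(Q+k\log2d)\log(2dQ)\left(\|T\|_{q'}+\|\nabla T\|_{q'}+Q^{-1}\|\nabla^2T\|_{q'}\right).$$

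*Proof.* The tensor $\nabla^*T$ is the conditional expectation of $Z\cdot T-\nabla\cdot T$ given $Z+vY$. By Jensen's inequality and conditioning on $Y$, it suffices to treat the standard Gaussian measure.

We use the Gaussian rotation of [17]. Let $Z_\theta=Z\cos\theta+g\sin\theta$ and $Z'_\theta=\partial_\theta Z_\theta$. These are independent standard Gaussians. The Ornstein–Uhlenbeck semigroup is $P_tT=\mathbb E[T(Z_\theta)\mid Z]$, where $\cos\theta=e^{-t}$. Integration by parts in $g$ and integration in the angle give

$$\nabla^*P_tT=-\frac{\mathbb E[T(Z_\theta)\cdot Z'_\theta\mid Z]}{\sin\theta},\qquad P_tT-T=\int_0^\theta\mathbb E[\nabla T(Z_\phi)\cdot Z'_\phi\mid Z]\,d\phi.\tag{8}$$

Put $b=C\sqrt{Q+k\log2d}$. By (6),

$$\|\nabla^*P_tT\|_q\le\frac{b}{\sin\theta}\|T\|_q,\qquad\|T-P_tT\|_q\le b\,\theta\,\|\nabla T\|_q.$$

Applying the first bound to $T-P_tT$ gives $\|\nabla^*(P_t-P_{2t})T\|_q\le2b^2\|\nabla T\|_q$. Sum this over dyadic times from $1/2$ down to the first $t\le(dQ)^{-4}$, and add the bound for $P_1T$. This proves the claimed estimate for $\nabla^*P_tT$.

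It remains to treat $U=T-P_tT$. Here $\theta\le2(dQ)^{-2}$ and $\nabla U=\nabla T-e^{-t}P_t\nabla T$. By (5), (8) and Hölder's inequality, the $L^q$ norm of $|Z|\,\|U\|$ is at most $C\theta(d+Q)\|\nabla T\|_{q'}$. Similarly,

$$\|\nabla U\|_q\le t\|\nabla T\|_q+C\theta\sqrt{d+Q}\,\|\nabla^2T\|_q.$$

Inserting these two bounds into (7) completes the proof. ∎

### B.3 Time derivatives

Let $D=\partial_v+m_v\cdot\nabla$ be the derivative along the flow.

**Proposition B.3.** *For every integer $n\ge\log2d$ and real $|v-v_*|\le\frac12$,*

$$(\mathbb E_{p_v}|D^nm_v|^2)^{1/2}\le d\,(Cn^5)^n.$$

*Proof.* Let $\chi_k$ be the posterior cumulants, so that $\chi_1=m_v$. With the natural placement of indices,

$$\nabla\chi_k=v\chi_{k+1},\qquad\nabla\nabla^*T=\nabla^*\nabla T+T-v^2\chi_2\cdot T,\tag{9}$$

$$D\chi_k=\nabla^*\chi_{k+1}-v\sum_{\emptyset\ne A\subsetneq[k]}\chi_{|A|+1}\cdot\chi_{k-|A|+1},\qquad D\nabla^*T=\nabla^*(DT-v\chi_2\cdot T).\tag{10}$$

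The identities (9) follow by differentiating the posterior and using $\nabla^2\log p_v=v^2\chi_2-I$.

For (10), let $\Lambda(a)$ be the posterior cumulant generating function, and let $\Gamma=\nabla_a\Lambda-m_v$. Differentiating the Gaussian kernel gives $\partial_v(p_ve^\Lambda)=-\nabla\cdot(p_ve^\Lambda\nabla_a\Lambda)$ and $\nabla\Lambda=v\Gamma$. Hence $D\Lambda=\nabla^*\Gamma-v|\Gamma|^2$, and the first identity follows by differentiating in $a$ at zero. The second follows from $D\nabla f=\nabla Df-v\chi_2\nabla f$ and $D\log p_v=-\nabla\cdot m_v$.

**Terms.** A *term* is an expression built from the $\chi_k$ with $k\ge2$ by permuting indices, contracting two terms along one index, and applying $\nabla^*$ to a term of order at least three. Every term has order at least two.

Put $W=3n+1$, $Q=2W$ and $P=C'W^4$, where $C'$ is a large constant. If a term contains cumulants of orders $k_1,k_2,\dots$ and $j$ symbols $\nabla^*$, define its *length* and *weight* as

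$$2j+\sum_ik_i\qquad\text{and}\qquad P^j\prod_i2^{k_i}k_i!.$$

The weight of a combination $\sum c\,v^aT$ is $\sum|c|\,4^a\operatorname{weight}(T)$.

Consider combinations with lengths and powers of $v$ at most $W$. The Leibniz rule, (9) and (10) give two facts, with constants independent of $C'$.

- The operator $\nabla$ raises length by at most one, does not raise $j$, and multiplies weight by at most $CW$.
- The operator $D$ raises length by at most three, raises the power of $v$ by at most one, and multiplies weight by at most $C(PW+W^3)$. Here we use $\sum_{i=1}^{k-1}\binom ki(i+1)!\,(k-i+1)!\le k^3k!$.

**Claim.** A term of length at most $W$ satisfies $\|T\|_{Q/j}\le\operatorname{weight}(T)$, where $Q/0=\infty$.

We induct on $j$, and for fixed $j$ on the length. Lemma B.1 handles single cumulants. Contractions are handled by (5) and Hölder's inequality. If $T=\nabla^*U$, then $U$, $\nabla U$ and $\nabla^2U$ consist of terms of length at most $W$ with at most $j-1$ divergences. Lemma B.2 with $q'=Q/(j-1)$ gives

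$$\|T\|_{Q/j}\le CW^3\cdot W\cdot\operatorname{weight}(U)\le P\operatorname{weight}(U).$$

This proves the claim.

**Conclusion.** By (10), $D^nm_v=\nabla^*A_n$, where $A_1=\chi_2$ and $A_{i+1}=DA_i-v\chi_2\cdot A_i$. Both $A_n$ and $\nabla A_n$ have length at most $W$ and weight at most $(Cn^5)^n$. Since $Q/j\ge4$, the claim bounds their $L^4$ norms. Now apply (7) and the Cauchy–Schwarz inequality. ∎

## C Proof of Theorem 3.1

Set

$$n=\lceil C_0N\rceil,\qquad h=c_0n^{-4},\qquad\rho=\frac{h}{28n^2},\qquad v_0=v_*+\rho,\qquad\gamma=c_1\sqrt\delta.$$

The small constants $c_0$ and $c_1$ are fixed below. The large constant $C_0$ is chosen last, and the constants in the estimates below do not depend on it.

Let $\mathcal J=[v_0-h,v_0+h]$, and let $\mathbb D$ be the complex disc $|v-v_0|\le28\rho$. Put $\mu=p_{v_0}$. In this appendix, $\mathbb E$ and $\nabla^*$ refer to $\mu$. Let $\Phi_v$ be the real flow of (2) with $\Phi_{v_0}=\mathrm{id}$, so that $\Phi_v$ pushes $\mu$ to $p_v$.

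### C.1 The contour

For $k\le n^2$, let $\mathcal I_k$ denote polynomial interpolation in $v$ of degree $k$ at the Chebyshev points of $\mathcal J$. Its Lebesgue function is $O(\log n)$ on $\mathcal J$. By Bernstein's lemma, a polynomial of degree $k$ bounded by one on $\mathcal J$ is bounded by $e^{k|v-v_0|/h}$ at complex $v$. Thus on $\mathcal J\cup\mathbb D$, the value of $\mathcal I_kf$ is a combination of values of $f$ on $\mathcal J$ whose coefficients have absolute sum at most $n$.

Define

$$\Psi_v=\mathrm{id}+\int_{v_0}^v\mathcal I_{n-1}\dot\Phi,\qquad E_v=\Psi_v-\Phi_v,\qquad\mathcal E(x)=\sup_{v\in\mathcal J}|\dot E_v(x)|.$$

The map $\Psi_v$ is a polynomial of degree $n$ in $v$. Comparing $\dot\Phi$ with its Taylor polynomial gives

$$\mathcal E\le(1+n)\frac{h^{n-1}}{(n-1)!}\int_{\mathcal J}|(D^nm_v)(\Phi_v)|\,dv.$$

By Proposition B.3, the right side has $L^2$ norm at most $(Chn^4)^n$. Fix $c_0$ so that

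$$\mathbb E\,\mathcal E^2\le e^{-2n}.\tag{11}$$

We also need bounds at every $x\in\mathbb R^d$. Differentiate $\dot\Phi_v=m_v(\Phi_v)$ up to three times in $x$. Each resulting summand is an iterated single-index contraction of some $v^k\chi_{k+1}$ with derivatives of $\Phi_v$. Lemma B.1, (5) and Grönwall's inequality give, for $k=1,2,3$,

$$\|\nabla^k\dot\Phi_v\|\le C,\qquad\|\nabla^k(\Phi_v-\mathrm{id})\|\le Ch\qquad(v\in\mathcal J).\tag{12}$$

The same bounds hold for $\Psi_v$ on $\mathcal J\cup\mathbb D$, with an extra factor $n$.

Let $G=(\nabla\Psi_v)^{-1}$ and $G^0=(\nabla\Phi_v)^{-1}$. For $k=0,1,2$, it follows that $\|\nabla^k(G-I)\|\le Cnh$ and $\|\nabla^k(G^0-I)\|\le Ch$.

### C.2 The residual

We use Piola's identity. If $f$ is holomorphic and $\Theta:\mathbb R^d\to\mathbb C^d$ is smooth with inverse Jacobian $G$, then

$$(\partial_af)(\Theta)\det\nabla\Theta=\sum_i\partial_i\bigl(f(\Theta)\det\nabla\Theta\;G_{ia}\bigr).\tag{13}$$

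For real $v$ we have $p_v(\Phi_v)\det\nabla\Phi_v=\mu$. Hence (13) and (1) give

$$\Phi_v-v\dot\Phi_v=\nabla^*G^0,\tag{14}$$

where $\nabla^*$ acts on the first index. Applying $\mathcal I_{n^2}$ to (14), we obtain for all $v\in\mathbb D$

$$\Psi_v-v\dot\Psi_v-\nabla^*G=r_v-\nabla^*M_v,\tag{15}$$

where

$$r=\mathcal I_{n^2}[E-v\dot E],\qquad M=G-\mathcal I_{n^2}G^0.$$

Define

$$F(x)=\gamma+\sup_{|v-v_0|\le14\rho}\bigl(|r_v(x)|+|M_v(x)|+|\nabla M_v(x)|\bigr).$$

**Lemma C.1.** *We have $\operatorname{Lip}(F)\le Cn^2(v_0+h)$ and $\mathbb EF^2\le C\gamma^2$.*

*Proof.* Section C.1 gives $\|\nabla^kM\|\le Cnh$ for $k=0,1,2$, and $\|\nabla r\|\le Cn^2(v_0+h)$. By the middle inequality in (5), the Euclidean norms $|M|$, $|\nabla M|$ and $|r|$ are Lipschitz with these same constants. This proves the first claim.

For the second, note that $|r|\le Cn\mathcal E$. For $v\in\mathcal J$, integration by parts, (7) and (11) give

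$$\mathbb E|\nabla E|^2=\mathbb E[E\cdot\nabla^*\nabla E]\le Cd\,e^{-n}.$$

The Neumann sum $\sum_{l\le n}(I-\nabla\Psi_v)^l$ has degree at most $n^2$ in $v$, and it is within $e^{-n}$ of $G$ on $\mathcal J\cup\mathbb D$. Therefore $\|G-\mathcal I_{n^2}G\|\le Cne^{-n}$. Since $|G-G^0|\le C|\nabla E|$ on $\mathcal J$, we get $\mathbb E|M|^2\le Cn^2d\,e^{-n}$. Another integration by parts gives $\mathbb E|\nabla M|^2\le Cd\,(\mathbb E|M|^2)^{1/2}$.

So for each $v\in\mathbb D$, the second moments of $r$, $M$ and $\nabla M$ are at most $Cd^2e^{-n/3}\le\gamma^2$. All three are holomorphic in $v$. Cauchy's formula bounds their suprema over $|v-v_0|\le14\rho$ by twice their mean norms on $\partial\mathbb D$, which proves the second claim. ∎

The next lemma controls $\nabla^*M$ without losing a power of $d$.

**Lemma C.2.** *For bounded Lipschitz $f:\mathbb R^d\to\mathbb C$ and $|v-v_0|\le14\rho$,*

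$$\mathbb E|f\,\nabla^*M|^2\le C(nh)^2\,\mathbb E|\nabla f|^2+C\,\mathbb E[F^2|f|^2].$$

*Proof.* By taking real and imaginary parts, we may assume that $f$ and $M$ are real. For a vector field $a$, integration by parts and (9) give

$$\mathbb E(\nabla^*a)^2\le\mathbb E\sum_{i,j}\partial_ia_j\,\partial_ja_i+\mathbb E|a|^2.$$

Apply this to each column of $fM$ and add. The first integrand becomes

$$|M^\top\nabla f|^2+2f\sum_{i,j,b}\partial_if\;M_{jb}\,\partial_jM_{ib}+f^2\sum_{i,j,b}\partial_iM_{jb}\,\partial_jM_{ib}.$$

The first summand is at most $\|M\|^2|\nabla f|^2$, and the third is at most $f^2|\nabla M|^2$. Flattening $\partial_jM_{ib}$ as $i$ against $(j,b)$ bounds the second by

$$2|f|\,|M|\,\|\nabla M\|\,|\nabla f|\le f^2|M|^2+\|\nabla M\|^2|\nabla f|^2.$$

The lemma follows from $f\nabla^*M=\nabla^*(fM)+M^\top\nabla f$ and $\|M\|,\|\nabla M\|\le Cnh$. ∎

### C.3 The density on the contour

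Choose $\rho_1\in\{\rho/100,\rho/300\}$ so that $|v_*-\rho_1|\ge\rho/300$. For $\zeta\in\mathbb C^d$, define

$$\mathcal W_x(v,\zeta)=\frac{p_v(\Psi_v(x)+\zeta)\,\det\nabla\Psi_v(x)}{\mu(x)}.$$

This function is jointly holomorphic in $v\in\mathbb D$ and $\zeta$.

**Lemma C.3.** *If $|v_1-v_*|=\rho_1$ and $|\zeta|\le\gamma\rho$, then*

$$\mathbb E\bigl[\,|\mathcal W_x(v_1,\zeta)-1|^2\,e^{-CF(x)^2}\bigr]\le C\gamma^2.$$

*Proof.* **The path.** Let $\tau=\log(v_0/v_1)$, with $|\operatorname{Im}\tau|\le\pi$. If $v_*\le\rho/10$, then $\log10\le\operatorname{Re}\tau\le\log330$. If $v_*>\rho/10$, then $0.99\rho\le v_0\operatorname{Re}\tau\le13\rho$ and $v_0|\operatorname{Im}\tau|\le\rho/4$. In both cases,

$$\operatorname{Re}\tau\ge|\tau|/2,\qquad\rho/2\le v_0|\tau|\le14\rho,\qquad|\tau|\le14.\tag{16}$$

The path $v(s)=v_0e^{-\tau s}$, for $s\in[0,1]$, therefore stays within $14\rho$ of $v_0$. Put

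$$\Theta_s=\Psi_{v(s)}+s\zeta,\qquad w_s(x)=\mathcal W_x(v(s),s\zeta),$$

so that $w_0=1$.

**The equation.** The chain rule and (13) give

$$\partial_s(w\mu)=(\partial_sp_{v(s)})(\Theta)\det\nabla\Theta+\nabla\cdot(w\mu\,G\,\partial_s\Theta).$$

By (1), $\partial_sp_{v(s)}=\tau\nabla\cdot(\nabla p+xp)$. Also $\partial_s\Theta=-\tau v\dot\Psi+\zeta$. Two further applications of (13), followed by (15), yield

$$\partial_sw=-\tau\,\nabla^*\bigl(G\,[G^\top\nabla w+wR]\bigr),\qquad R=r-\nabla^*M+(s+1/\tau)\zeta.\tag{17}$$

By (16), the last summand of $R$ has norm at most $C\gamma$. Lemma C.2 thus gives

$$\mathbb E|fR|^2\le C(nh)^2\,\mathbb E|\nabla f|^2+C\,\mathbb E[F^2|f|^2].\tag{18}$$

Taking $f=1$ gives $\mathbb E|R|^2\le C\gamma^2$.

**Growth at infinity.** In this step, $A$ denotes constants that may depend on everything except $x$ and $s$. The ratio $p_v(\Theta(x))/\mu(x)$ is the expectation of

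$$\exp\left(\tfrac12|x-v_0Y|^2-\tfrac12(\Theta-vY)^\top(\Theta-vY)\right)$$

under the posterior at $(v_0,x)$. Since $|\Theta(x)-x|\le Cnh|x|+A$, the exponent has modulus at most $Cnh(|x|^2+|Y|^2)+A$. The posterior is $1$-log-concave, and its mean has norm at most $4|x|+A$. Hence $|w|\le A\exp(Cnh|x|^2)$. The derivatives of $w$ appearing in (17) satisfy a bound of the same form.

Let $H(x)=C_2\sqrt{nh}\,(|x|-R_0)_+$, where $C_2$ is a large universal constant and $R_0$ is arbitrary. With any weight $e^{-\psi}$ such that $\psi\ge H^2$, these functions have Gaussian decay. This justifies the next step.

**The energy estimate.** Let

$$\Xi=C_1|\tau|F^2+H^2,\qquad\psi=(1+s)\,\Xi,\qquad f=(w-1)e^{-\psi}.$$

Multiply (17) by $\bar fe^{-\psi}$ and integrate by parts:

$$\tfrac12\tfrac{d}{ds}\mathbb E|f|^2=-\mathbb E[\Xi|f|^2]-\operatorname{Re}\Bigl(\tau\,\mathbb E\bigl[G^\top(\nabla\bar f-\bar f\nabla\psi)\cdot\bigl(G^\top(\nabla f+f\nabla\psi)+(f+e^{-\psi})R\bigr)\bigr]\Bigr).$$

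By (16) and $\|GG^\top-I\|\le Cnh$, the part that is quadratic in $\nabla f$ is at most $-\frac13|\tau|\,\mathbb E|\nabla f|^2$. Apply Young's inequality and (18) to the remaining parts, and absorb the resulting multiples of $\mathbb E|\nabla f|^2$. The constant in this estimate does not depend on the choice of $\psi$, so we may take it to be $C_1$:

$$\tfrac d{ds}\mathbb E|f|^2\le\mathbb E\Bigl[\bigl(C_1|\tau|(|\nabla\psi|^2+F^2)-2\Xi\bigr)|f|^2\Bigr]+C\gamma^2.$$

Lemma C.1 and (16) give $|\tau|\operatorname{Lip}(F)\le Cn^2h$. Therefore, for large $n$,

$$C_1|\tau|\,|\nabla\psi|^2\le C\,\Xi\,\bigl(|\tau|^2\operatorname{Lip}(F)^2+|\tau|\,nh\bigr)\le\Xi.$$

Since also $C_1|\tau|F^2\le\Xi$, the coefficient of $|f|^2$ is nonpositive. As $f=0$ at $s=0$, we obtain $\mathbb E|f|^2\le C\gamma^2$ at $s=1$. Let $R_0\to\infty$ and use monotone convergence. ∎

### C.4 A zero-free tube

Average Lemma C.3 over the circle $|v_1-v_*|=\rho_1$ and the ball $|\zeta|\le\gamma\rho$. By Markov's inequality, there is a set of $\mu$-probability at least $1-\delta$ on which the average of $|\mathcal W_x-1|^2$ is at most $C\gamma^2/\delta$ and

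$$F(x)\le1,\qquad\mathcal E(x)\le e^{-n/2},\qquad|\nabla\log\mu(x)|\le2\sqrt{d/\delta}.\tag{19}$$

Let $\mathcal G$ be the image of this set under $\Phi_{v_*}$, and fix a point $x$ of the original set.

Put $\rho_2=\gamma\rho/(2d)$. We apply the sub-mean-value inequality in $v$ and in $\zeta$. At a point with $|\zeta|\le\rho_2$, the loss in the $\zeta$ variable is at most the volume ratio $(1-\frac1{2d})^{-2d}\le4$. For a small enough $c_1$, we get

$$|\mathcal W_x(v,\zeta)-1|\le\tfrac12\qquad\text{whenever }|v-v_*|\le\rho_1/2\text{ and }|\zeta|\le\rho_2.\tag{20}$$

In particular, $p_v(\Psi_v(x)+\zeta)\ne0$ throughout this domain.

### C.5 The exact trajectory

By (20), the function

$$g(v,\zeta)=m_v(\Psi_v(x)+\zeta)-\dot\Psi_v(x)$$

is holomorphic on that domain. The curve $\Psi_v(x)+\zeta_v$ solves (2) exactly when $\dot\zeta_v=g(v,\zeta_v)$.

**A crude bound.** By (1) and (14),

$$v\,g=r_v+\mathcal I_{n^2}[\nabla^*G^0]+\zeta+\nabla_\zeta\log\mathcal W_x.$$

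For $|\zeta|\le\rho_2/2$, the right side is bounded by $(2dn/\delta)^C$, by (7), (19), (20) and Cauchy's estimate. By the maximum principle, dividing by $v$ costs at most a factor $C/\rho_1$ on $|v-v_*|\le\rho_1/4$.

Apply Cauchy's estimate again and take $C_0$ large. Then $g$ and its first two $\zeta$-derivatives, as multilinear maps, are bounded by $e^{n/4}$ for $|v-v_*|\le\rho_1/4$ and $|\zeta|\le e^{-n/4}$.

**A sharp bound.** For real $v$, we have $\|\nabla_\zeta g(v,0)\|=\|v\chi_2\|\le4$. Also

$$|g(v,0)|\le4|E_v|+|\dot E_v|\le2e^{-n/2}.$$

Apply the two-constants theorem in the upper and lower halves of the disc $|v-v_*|\le\rho_1/4$. At points with $|v-v_*|\le\rho_1/n$, the circular arc has harmonic measure at most $C/n$. Hence both real bounds persist at these points, up to a constant factor. The bound on the second derivative now gives

$$|g(v,\zeta)|\le Ce^{-n/4}\qquad\text{for }|v-v_*|\le\rho_1/n,\ \ |\zeta|\le e^{-n/4}.$$

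**Conclusion.** Suppose that $|x'-\Phi_{v_*}(x)|\le\frac14e^{-n/4}$. Then $\zeta_{v_*}=x'-\Psi_{v_*}(x)$ has norm at most $\frac12e^{-n/4}$. Since $C\rho_1/n<\frac12$, the holomorphic Picard theorem gives a solution $\zeta_v$ on the whole disc $|v-v_*|<\rho_1/n$, with $|\zeta_v|\le e^{-n/4}$.

The radius $\rho_1/n$ is at least $cN^{-7}$, and the density does not vanish along the solution, by (20). Finally, $|\dot\Psi_v|\le n\sup_{\mathcal J}|\dot\Phi|$, so the solution stays within $1+\sup_{\mathcal J}|\dot\Phi|$ of $\Phi_{v_*}(x)$. This proves Theorem 3.1. ∎

## D Holomorphic Width

### D.1 Proof of Theorem 4.1

Put $\widehat m=1-\sigma^2$ and $\theta=Kt$. With Jacobi functions of argument $\theta$ and parameter $\widehat m$, set

$$v=\sqrt{\widehat m}\,\frac{\operatorname{sn}}{\operatorname{dn}},\qquad a=\sqrt{\widehat m}\,\frac{\operatorname{cn}}{\operatorname{dn}},\qquad b=\frac1{\operatorname{dn}}.$$

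Then $\widetilde X_t=\xi_v/b$. The derivatives in $\theta$ are

$$v'=ab,\qquad b'=av,\qquad a'=-\sigma^2vb.$$

For real $\theta$, we have $|a|\le1$ and $b=\sqrt{1+v^2}\le1/\sigma$. Also $|v|\le v_{\max}=\sqrt{\widehat m}/\sigma$, and $\operatorname{arsinh}v_{\max}=\int_0^Ka\,d\theta\le K$.

We use the majorant argument of [1]. Fix a real $\theta_0$, and write $b_0=b(\theta_0)$. The triple $(a,b/b_0,v/b_0)$ solves a quadratic system whose coefficients and initial values have modulus at most one. Each component is therefore bounded by $1/(1-|\theta-\theta_0|)$. For $|\theta-\theta_0|\le\frac12$, it follows that

$$|v(\theta)-v(\theta_0)|\le4b_0|\theta-\theta_0|,\qquad|b(\theta)-b_0|\le4b_0|\theta-\theta_0|.\tag{21}$$

Now take the grid $v_j=\sinh(\frac jJ\operatorname{arsinh}v_{\max})$ for $|j|\le J$, and put $\ell_j=\sqrt{1+v_j^2}$. Apply Theorem 3.1 at each $v_j$, with $\lambda=1$ and failure probability $e^{-AN}$. The resulting discs have radii $R_j=c\,\ell_j(AN)^{-7}$.

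With $J=\lceil CK(AN)^7\rceil$, each neighbor of $v_j$ lies within $R_j/2$ of it. For a large universal $A$, the total failure probability $(2J+1)e^{-AN}$ is at most $\delta/2$.

On the good event, the local extensions of $\xi_v$ agree on overlaps, because each overlap is convex and meets the real axis. By (21), the map $t\mapsto v(Kt)$ sends $S_\omega$ into the union of the discs when $\omega=c/(KN^7)$. This proves holomorphy.

By (3), we have $|\xi_v|\le1+2\ell_j(|z|+\sqrt d)$ on the $j$-th disc. By (21), $|b|\ge c\,\ell_j$ at the corresponding times. This gives the bound on $\widetilde X_t$. ∎

### D.2 Proof of Theorem 4.2

Fix a schedule that attains width $\omega$ in either sense of Definition 2.1. Put $q(t)=u(t)^2$.

**i. Gaussian targets constrain the schedule.** The target $\mathcal N(0,I/\lambda)$ has trajectory $\sqrt{1-(1-1/\lambda)q}\;z$. Hence $q$ extends holomorphically to $S_\omega$. Moreover, for $\lambda\in(1,\kappa]$, it takes the value $\lambda/(\lambda-1)$ only at critical points. There are countably many critical values, and the image of $q$ is open. Therefore

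$$Q=1-(1-1/\kappa)q$$

omits $(-\infty,0]$. The function $L=-\log Q$ satisfies $|\operatorname{Im}L|<\pi$, so $|\dot L|\le C/\omega$ on $S_{\omega/2}$.

On $[0,1]$, the function $Q$ decreases from $1$ to $1/\widetilde\kappa$. By the mean value theorem, there is a time $t_0$ with

$$2/\widetilde\kappa\le Q(t_0)\le\tfrac12,\qquad\dot L(t_0)\ge\log(\widetilde\kappa/4)\ge\tfrac12\log\widetilde\kappa.$$

Set $\lambda=1/Q(t_0)\in[2,\kappa/2]$, and define

$$\varsigma^2=1-(1-1/\lambda)q=Q+(1/\lambda-1/\kappa)q,\qquad a=\frac{u}{2\sqrt\lambda\,\varsigma}.$$

Note that $q(t_0)\ge\frac12$. On a disc $\Delta$ of radius $c\omega$ about $t_0$, we have $|Q/Q(t_0)-1|\le\frac1{10}$. Thus $q$ and $\varsigma^2$ have positive real part on $\Delta$, and $u,\varsigma,a$ are holomorphic and nonzero there.

At $t_0$, the function $(2a)^{-2}=\lambda Q/q+1-\lambda/\kappa$ lies in $[1,3]$ and has derivative at most $-\dot L(t_0)$. Consequently

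$$a(t_0)\le\tfrac12,\qquad\dot a(t_0)\ge c\log\widetilde\kappa.\tag{22}$$

**ii. A two-component target.** Let $B\ge2$ and $b=a(t_0)B$. Mix $\mathcal N(0,1/\lambda)$ and $\mathcal N(1/(2\sqrt\lambda),1/\lambda)$ with weights proportional to $1$ and $e^{-b}$. The potential of this mixture has second derivative in $[15\lambda/16,\lambda]$. After centering, its $d$-fold product therefore belongs to $\mathsf P_\kappa$. Centering changes a trajectory by a constant multiple of $u$, so we may ignore it on $\Delta$.

Consider one coordinate, with seed $z\in[B-1,B]$, and suppose that its trajectory is holomorphic on $\Delta$. Put $y=\widetilde X/\varsigma$. The scalar flow preserves quantiles, so

$$\Phi(y)+e^{-b}\Phi(y-a)=(1+e^{-b})\Phi(z),\tag{23}$$

where $\Phi$ now denotes the normal distribution function, which is entire. The identity holds on all of $\Delta$ by analytic continuation. Differentiating it gives

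$$\dot y\,(1+e^g)=\dot a\,e^g,\qquad\text{where }g=ay-a^2/2-b.$$

If $g(t)=\pm i\pi$, then $\dot a(t)=0$. There are countably many such times, and they do not depend on $z$. At each of them, the value of $g$ determines $y$, and then (23) determines $z$. So for all but countably many $z$, the function $g$ omits $\pm i\pi$ on $\Delta$.

At $t_0$, equation (23) gives $z\le y\le z+a$. By (22),

$$|g(t_0)|\le1,\qquad\dot g(t_0)=\dot a\,(y-a)+a\dot y\ge cB\log\widetilde\kappa.$$

Landau's theorem states that if a function is holomorphic on a disc of radius $R$, omits $\pm i\pi$, and has modulus at most one at the center, then its derivative at the center is at most $C/R$. Hence $\omega\le C/(B\log\widetilde\kappa)$.

**iii. Choosing the seed.** For $\omega_\star$, use the seed $(z,0,\dots,0)$ with a nonexceptional $z\in[B-1,B]$.

For $\omega_{\rm typ}$, take $B=\sqrt{\log d}$. Each Gaussian coordinate lies in $[B-1,B]$ with probability at least $c/\sqrt d$. With probability at least $1-e^{-c\sqrt d}>\frac12$, some coordinate is therefore a nonexceptional point of this interval. Since $\delta\le\frac12$, some such seed has a holomorphic trajectory, and step ii applies. ∎

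## E Score-Oracle Complexity

### E.1 Proof of Theorem 5.1

By (1), evaluating $m_v$ at $v>0$ costs one score query and a fixed linear combination. We run the Taylor method of order $p$ on the grid $0=v_0<\dots<v_J=v_{\max}$ of Appendix D.1, and multiply the result by $\sigma$.

**Computing a Taylor polynomial.** We adapt the dyadic scheme used for relaxed multiplication of power series [18]. Let $\sum_kc_ks^k$ be the Taylor series of the solution started at $(v_j,c_0)$, and put

$$F_k(s)=m_{v_j+s}\Bigl(\sum_{i\le k}c_is^i\Bigr).$$

Then $(k+1)c_{k+1}$ is the coefficient of $s^k$ in $F_k$.

For $l\ge1$, let $b(l)$ be the largest power of two dividing $l$, and put $U_l=F_l-F_{l-b(l)}$. Whatever the values of the $c_i$, the function $U_l$ is divisible by $s^{l-b(l)+1}$. Deleting the nonzero binary digits of $k$ one at a time, from the lowest, writes

$$F_k=F_0+\sum_lU_l,$$

where every index in the sum satisfies $l\le k<l+b(l)$. We therefore need only the first $2b(l)$ Taylor coefficients of $U_l/s^{l-b(l)+1}$.

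As soon as $c_l$ has been computed, approximate these coefficients by interpolating at $s=\eta,2\eta,\dots,2b(l)\eta$. This takes $4b(l)$ queries. Treat $F_0$ in the same way, with $p$ nodes. The total cost is

$$p+4\sum_{l<p}b(l)=O(p\log p).$$

Every operation is a predetermined linear combination.

Each partial derivative of $m_v(x)$ is a polynomial in $v$, $x$ and posterior moments. It is therefore bounded on compact sets, uniformly over $\mathsf P_\infty$. By induction on $k$, the computed coefficients converge to the true ones as $\eta\to0$, uniformly over $\pi\in\mathsf P_\infty$ and over $c_0$ in any bounded set. Thus a single $\eta$, independent of the target and the seed, makes this error as small as we wish.

**Global error.** Work on the good event of Appendix D.1, intersected with $|z|\le\sqrt{2d/\delta}$. This event has probability at least $1-\delta$ and does not depend on $\varepsilon$.

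Suppose that the computed state at $v_j$ is within $e^{-CN}$ of $\xi_{v_j}$. By Theorem 3.1 and (3), the solution started at the computed state is holomorphic on the disc of radius $R_j$. It stays within $C\sigma^{-1}\sqrt{d/\delta}$ of $\xi_{v_j}$ there. The step has length at most $R_j/2$. By Cauchy's estimate, and for small enough $\eta$, the local error is at most $C2^{-p}\sigma^{-1}\sqrt{d/\delta}$.

The exact flow from any grid time to a later one is $\sigma^{-1}$-Lipschitz. The accumulated error is therefore at most

$$CJ\,2^{-p}\sigma^{-2}\sqrt{d/\delta}.$$

For $p=\lceil Cn\rceil$, this is below $\min(\varepsilon,e^{-CN})$, which closes the induction on $j$. The number of queries is $O(Jp\log p)=O(KN^7n\log n)$. ∎

### E.2 Proof of Corollary 5.2

Take $\sigma=\varepsilon/(4\sqrt d)$. Since $\mathbb E|Y|^2\le d$, we have $W_2(\widetilde\pi,\pi)\le2\sigma\sqrt d=\varepsilon/2$.

Let $R=Cd/\varepsilon$. Run the algorithm of Theorem 5.1 with accuracy $\varepsilon/8$ and $\delta=(\varepsilon/(16R))^2$, and project its output onto the ball of radius $R$. Projection is nonexpansive, and (3) gives $\mathbb E|\widetilde X_1|^4\le Cd^2$. The $L^2$ distance from the projected output to $\widetilde X_1$ is therefore at most

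$$\frac\varepsilon8+2R\sqrt\delta+\frac{(\mathbb E|\widetilde X_1|^4)^{1/2}}{R}\le\frac\varepsilon2.$$

Each of $K$, $N$ and $n$ is $O(\log(2d/\varepsilon))$, which gives the stated query bound. ∎
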